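# Sampling Multimodal Distributions with the Exact Score: Limits of Data-Based Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koehler and Vuong showed that Langevin dynamics, started from training samples, generates mixtures of $K$ log-concave distributions. The best known sample bound for total variation error $\epsilon$ is $\tilde O(K/\epsilon^2)$, whether the score is learned or exact. We determine how far this can be improved when the model is known exactly. No algorithm making subexponentially many queries can beat the *missing mass*, the total weight of the components absent from the data (apart from the heaviest component). A polynomial-time algorithm attains this limit for arbitrary log-concave components. The optimal number of samples is therefore $(1+o(1))(K-1)/(e\epsilon)$. Two further lower bounds mark where the improvement stops. For log-Sobolev components, $\Omega(K/\epsilon^2)$ samples remain necessary even with the exact energy. If only the score is available and the modes are at distance $D$, the improvement requires order $D^{4/3}$ queries, and this exponent is sharp.

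## 1 Introduction

Local Markov chains cannot move efficiently between the modes of a multimodal distribution. *Data-based initialization* avoids the problem by starting the chain at a random training sample. Koehler and Vuong [KV23] proved that this works for mixtures of $K$ strongly log-concave distributions. Huang, Mohanty, Rajaraman and Wu [HMRW24] and Koehler, Lee and Vuong [KLV24] made the running time polynomial in $K$. The latter work uses $\tilde O(K/\epsilon^2)$ samples and allows log-Sobolev or Poincaré components.

In these results the data does two jobs:

1. It locates the components.
2. It supplies their weights, which the chain inherits from the empirical frequencies.

The second job is responsible for the rate $K/\epsilon^2$. With a learned score it is unavoidable, because reweighting separated components barely changes the score in $L_2$ [KHR22]. Likewise, the matching lower bound in [KLV24] uses components with disjoint supports, whose score does not depend on the weights at all.

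Neither argument covers another setting proposed in [KV23], where the target is an explicit energy-based model and we want to turn a few expensive samples into many. There the score determines the weights, and the only obstacle is computational. We find the amount of data needed in this setting.

### 1.1 Our Results

The model class of [KV23] is the following.

**Assumption 1.** The target is $\mu=\sum_{i=1}^Kp_i\mu_i$ on $\mathbb R^d$, where $\alpha I\preceq-\nabla^2\log\mu_i\preceq\beta I$ for all $i$. Write $\kappa=\beta/\alpha$ and $p_*=\min_ip_i$.

**Definition 1.** A *score query* at $x$ returns $\nabla\log\mu(x)$. An *energy query* returns $Z\mu(x)$ for a fixed unknown $Z>0$, together with the score if it exists. A *sampler* receives i.i.d. points $X_1,\dots,X_M\sim\mu$, makes at most $Q$ adaptive queries, and outputs a point. Its error is $d_{TV}(\hat\mu,\mu)$, where $\hat\mu$ is the conditional law of the output given the data.

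Samplers know $\alpha$ and $\beta$. They have no access to the individual components.

**Definition 2.** Generate each $X_m$ by drawing a hidden label $I_m\sim p$ and then $X_m\sim\mu_{I_m}$. The *missing mass* is
$$\mathrm{mm}=\sum_{i\notin\{I_1,\dots,I_M\}}p_i.$$
Let $\mathrm{mm}'$ be the same sum without the heaviest component.

The first two theorems identify the missing mass as the optimal error.

**Theorem 1.** Let $d$ be sufficiently large and let $p$ be any weight vector. There is a random mixture with weights $p$, satisfying Assumption 1 with $\alpha=1/3$ and $\beta=1$, on which every sampler making $Q$ energy queries has
$$\mathbb E\big(\mathrm{mm}'-d_{TV}(\hat\mu,\mu)\big)_+\le K(M+Q+2)\,e^{-d/8}.$$

**Theorem 2.** Suppose each $\mu_i$ is log-concave with $\beta^{-1}I\preceq\operatorname{Cov}(\mu_i)\preceq\alpha^{-1}I$. For every $\delta\in(0,1)$, a sampler using $\operatorname{poly}(d,M,1/\delta,\log\kappa)$ energy queries and arithmetic operations achieves
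$$\mathbb E\big(d_{TV}(\hat\mu,\mu)-\mathrm{mm}\big)_+\le\delta .$$

Assumption 1 implies these covariance bounds, by the Cramér–Rao and Brascamp–Lieb inequalities. Theorem 2 needs no smoothness, separation or minimum weight, and its dependence on $\kappa$ is polylogarithmic.

**Corollary 1.** Consider Assumption 1 with $\kappa=3$, $K\ge2$ and $d\ge C\log(K/\epsilon)$. As $\epsilon\to0$, expected error $\epsilon$ is achievable with $\operatorname{poly}(d,K,1/\epsilon)$ energy queries from
$$M=(1+o(1))\,\frac{K-1}{e\,\epsilon}$$
samples. This many are necessary even with $e^{d/16}$ queries.

**Remark 1.** If $M\ge p_*^{-1}\log(K/\tau)$, then $\mathrm{mm}=0$ with probability at least $1-\tau$. Beyond that point, higher accuracy costs computation but no more data. The sample bound of [KV23] grows as $p_*^{-2}\epsilon^{-4}$.

The sample bound of [KLV24] is the same for log-concave and log-Sobolev components. The next theorem shows that the two classes have different sample complexities. Let $\mathcal R(K,M)\asymp\min\{1,\sqrt{K/M}\}$ be the minimax expected total variation error for estimating a distribution on $K\ge 2$ symbols from $M$ samples.

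**Theorem 3.** There is $c>0$ such that the following holds for large $d$, $K\ge2$ and $K,M,Q\le e^{cd}$. For every sampler making $Q$ energy queries, some mixture of $K$ components has
$$\mathbb E\,d_{TV}(\hat\mu,\mu)\ge\mathcal R(K,M)-e^{-cd}.$$
Each component is $O(d^2)$-smooth, has log-Sobolev constant $O(d^3)$, and has mean of norm $O(\sqrt d)$.

So for log-Sobolev mixtures with polynomial parameters, the sample bound of [KLV24] is optimal up to its logarithm, even with the exact energy.

Finally, the algorithm of [KV23] uses only the score, and its cost does not depend on the distances between modes. No algorithm with both properties can beat $K/\epsilon^2$.

**Theorem 4.** Consider mixtures satisfying Assumption 1 whose component modes are within a known distance $D$ of each other.

**(a)** Let $d=1$, $\alpha=1/2$, $\beta=3/2$ and $K\ge2$. If $1\le M,Q\le c(D/K)^{4/3}$, every sampler making $Q$ score queries has expected error at least $c\min\{1,\sqrt{K/M}\}$ on some such mixture.

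**(b)** In every dimension, the guarantee of Theorem 2 is achievable with $\operatorname{poly}(d,\kappa,M,1/\delta)\,(1+\beta D^2)^{2/3}$ score queries.

### 1.2 Further Discussion

**One motivation: data with the wrong weights.** Samples from an explicit model often come from separate simulations, each trapped in one mode. Their frequencies then say nothing about the true weights. Our sampler does not need correct frequencies, and one sample from each component suffices (Theorem 5).

**Related Algorithmic Work.** The closest algorithms are the Annealed Leap-Point Sampler [TMR21] and its reweighted version by Lee and Santana-Gijzen [LS25]. The latter tilts the target toward a given point in each mode and estimates the resulting partition functions. It assumes that each component keeps a substantial share of the mass under its tilt. We show that this holds automatically for suitable *random* tilts placed at a sample.

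Our sampler uses several known tools: stochastic localization [Eld13] in its Bayesian form [EM22], simulated tempering [MP92], regeneration [MTY95], proposals along differences of earlier samples [tB06], and the Karp–Luby union method [KL83]. Lemma 6 is a weak relative of mixing bounds for coordinate hit-and-run [LV21].

**Related Theoretical Work.** Ge, Lee and Risteski [GLR18, Theorem F.1] hide a narrow Gaussian under a wide one to show that sampling without data is hard. Theorem 1 is a short adaptation of their example, and its interest lies in being tight. Theorem 3 uses the birthday argument for exploring random graphs [GR02]. The exponent in Theorem 4 comes from randomized quadrature [Bak59, Nov92]. The recent lower bounds of [CCSW26, GTYZ26] rely on errors in the score, whereas all our oracles are exact.

**Questions for future work.** The polynomial in Theorem 2 has large degree, and we have not optimized it. It is also open whether Theorem 3 holds with dimension-free smoothness and log-Sobolev constants.

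## 2 Technical Overview

**Notation.** Measures are identified with their densities. The letters $c,C$ denote positive universal constants, and $\hat x=x/|x|$. A density $\nu$ is $\beta$-smooth if $\|\nabla^2\log\nu\|\le\beta$. Its log-Sobolev constant is the least $C_{LS}$ such that $\operatorname{Ent}_\nu g^2\le2C_{LS}\mathbb E_\nu|\nabla g|^2$ for all smooth $g$.

### 2.1 Proof sketch

**High-level discussion.** To beat the empirical weights, an algorithm must compute the mass of a component from one of its points. The lower bounds obstruct this in three ways. In Theorem 1, a component without a data point cannot be found. In Theorem 3, each component is a thickened expander graph, and local exploration cannot reveal its size. In Theorem 4, the relative weight is a long integral of a rough function.

**Some challenges for the algorithm.** The natural way to compute the mass near $X\sim\mu_i$ is to multiply $\mu$ by a narrow Gaussian window and widen it gradually. However, another component might dominate $\mu_i$ at an intermediate width. The windowed measures are also multimodal, so chains on them need not mix. Finally, a preconditioner for $\mu_i$ must be found without knowing which points belong to $\mu_i$.

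**Random windows.** We use the likelihood of a noisy observation of $X$ as the window. The windowed measure is then a posterior, and a posterior rarely gives very small probability to the true label.

**Excursions.** We run a tempering chain for at most $T$ steps from its narrowest level, discarding runs that return there. If $\pi$ is the stationary measure, the output has law exactly proportional to $u\pi$, where $u\le1$ is a hitting probability. The Dirichlet energy of $u$ is $O(1/T)$. Hence $u\approx1$ on everything well connected to the start, even if the chain never mixes.

**Directions.** A noticeable fraction of the outputs at one level come from $\mu_i$. Their pairwise differences therefore include a good basis for the next level. We use all the differences and never identify that basis.

### 2.2 Technical ingredient: one sample per component

**Theorem 5.** Fix a probability density $\mu$, numbers $p_1,\dots,p_k>0$, and log-concave densities $\nu_1,\dots,\nu_k$ with covariances between $\beta^{-1}I$ and $\alpha^{-1}I$. Let $X_1,\dots,X_M$ be random points, $M\ge k$, such that $X_{m(i)}\sim\nu_i$ for fixed unknown indices $m(i)$. Let $f$ and an unknown $Z>0$, both possibly depending on the points, satisfy
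$$Z\max_ip_i\nu_i\le f\le Z\mu .$$
Put $m_0=1-\int\min\{f/Z,\sum_ip_i\nu_i\}$. With $\operatorname{poly}(d,M,1/\delta,\log\kappa)$ operations and evaluations of $f$, one can output a point whose conditional law $\hat\mu$, given the input, satisfies
$$\mathbb E(d_{TV}(\hat\mu,\mu)-m_0)_+\le\delta.$$

Theorem 2 follows by conditioning on the labels and letting the $\nu_i$ be the components that occur. As another example, let $f$ be the indicator of a union of convex bodies. Then one uniform point from each body suffices to sample the union, using a membership oracle for the union alone.

## A Organization of Appendix

Appendix B collects preliminaries. Appendix C proves Theorem 1 and Corollary 1, and Appendix D proves Theorem 3. Appendix E proves Theorem 5, and hence Theorem 2. Appendix F proves Theorem 4.

## B Preliminaries

### B.1 Log-concave distributions

Let $\nu$ be log-concave and isotropic, meaning that it has mean zero and identity covariance. We use three known facts.

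- Its one-dimensional marginals have density at most $1$ [LV07, Lemma 5.5].
- $\nu(w)\ge e^{-5d}\sup\nu$ for $|w|\le1/9$ [LV07, Theorem 5.14].
- $\operatorname{Var}_\nu g\le Cd\,\mathbb E_\nu|\nabla g|^2$ for all $C^1$ functions $g$ [Bob99].

**Lemma 1.** For such $\nu$ and $0<\rho\le1/(54d)$, let $\tilde\nu$ be the law of $(1-9\rho)X$, where $X\sim\nu$. Then
$$\nu(x+z)\ge(1-54d\rho)\,\tilde\nu(x)\qquad\text{for all }x\text{ and }|z|\le\rho .$$
In particular, translating $\nu$ by $z$ changes it by at most $54d|z|$ in total variation.

*Proof.* With $s=9\rho$, log-concavity gives
$$\nu(x+z)\ge\nu\big(\tfrac x{1-s}\big)^{1-s}\nu\big(\tfrac zs\big)^s\ge e^{-5ds}(1-s)^d\tilde\nu(x)\ge(1-6ds)\tilde\nu(x).$$
For the last claim, both $\nu$ and its translate dominate the right side. ∎

### B.2 Basic mathematical facts

If $\hat z$ is uniform on the unit sphere and $x\ne0$ is fixed, then
$$\mathbb P(\langle\hat x,\hat z\rangle\ge t)\le e^{-dt^2/2}.\tag{1}$$

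The following is the overlap argument of [MR02]. If $d_{TV}(\nu,\nu')\le1/2$, the triangle inequality in $L_2(\min\{\nu,\nu'\})$ gives
$$|\mathbb E_\nu g-\mathbb E_{\nu'}g'|\le\sqrt2\Big(\sqrt{\operatorname{Var}_\nu g}+\sqrt{\operatorname{Var}_{\nu'}g'}+\|g-g'\|_{L_2(\min\{\nu,\nu'\})}\Big).\tag{2}$$

**Lemma 2 (Assouad's bound).** Let $K\ge2$ and $0<\eta\le\min\{1/2,\sqrt{K/(10M)}\}$. Set $(\theta_{2j-1},\theta_{2j})=\pm(\eta,-\eta)$ with independent uniform signs, and $\theta_K=0$ if $K$ is odd. Let $p^\theta_i\propto e^{\theta_i}$. Every estimator based on $M$ samples from $p^\theta$ has $\mathbb E\,d_{TV}(\hat p,p^\theta)\ge\eta/8$.

*Proof.* The normalizer $S\in[K,K\cosh\eta]$ does not depend on the signs. Flipping one sign gives KL divergence $4M\eta\sinh\eta/S\le1/2$ between the laws of the data, so their total variation distance is at most $1/2$. The flip moves that pair of coordinates by $4\sinh\eta/S$ in $\ell_1$. The pair therefore contributes at least $\sinh\eta/S$ to the expected $\ell_1$ error. There are at least $K/3$ pairs, and $\tanh(\eta)/6\ge\eta/8$. ∎

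## C Hidden Components

Write $\gamma_z=N(z,I)$ and $\phi=N(0,2I)$. Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,5/2]$ and $0$ on $[3,\infty)$. Define
$$b_z(x)=\gamma_z(x)\,\xi\big(|x-2z|^2/|z|^2\big),\qquad e_z=(\gamma_z-b_z)/\phi .$$

**Lemma 3.** Let $d$ be large and $|z|\ge4\sqrt d$. The support of $b_z$ lies in the cone $C_z=\{x\neq0:\langle\hat x,\hat z\rangle\ge1/2\}$. Moreover, $e_z$, $|\nabla e_z|$ and $\|\nabla^2e_z\|$ are at most $e^{-d}$ everywhere.

*Proof.* The support lies in the ball of radius $\sqrt3|z|$ about $2z$, which is contained in $C_z$. With $s=|x-2z|^2$, we have
$$\gamma_z/\phi=2^{d/2}e^{|z|^2/2-s/4}.$$
The three quantities vanish for $s<5|z|^2/2$. Elsewhere they are at most $C(1+s)\gamma_z/\phi$, and hence at most $C|z|^22^{d/2}e^{-|z|^2/8}\le e^{-d}$. ∎

*Proof of Theorem 1.* Let $p_1$ be the largest weight. We may assume $K\le e^{d/8}$. Draw $z_2,\dots,z_K$ independently and uniformly from the sphere of radius $4\sqrt d$, and set
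$$\mu_i=\gamma_{z_i}\quad(i\ge2),\qquad\mu_1=\phi\cdot\Big(a-\sum_{i\ge2}\frac{p_i}{p_1}e_{z_i}\Big).$$
The normalizing constant $a\in[1,1+Ke^{-d}]$ does not depend on the $z_i$, by rotation invariance. The bracket is within $Ke^{-d}$ of $1$, and its first two derivatives are at most $Ke^{-d}$. So Assumption 1 holds with $\alpha=1/3$ and $\beta=1$, and
$$\mu=ap_1\phi+\sum_{i\ge2}p_ib_{z_i}.\tag{3}$$

Condition on the labels. Let $H$ be the set of absent indices $i\ge2$, and let $E=\bigcup_{i\in H}C_{z_i}$. Then $\mu(E)\ge\mathrm{mm}'-e^{-d}$.

Replace the samples from $\mu_1$ by samples from $\phi$, at a cost of $MKe^{-d}$ in total variation. The data is now independent of $(z_i)_{i\in H}$. So is a reference run of the sampler in which the terms $i\in H$ are deleted from (3).

By (1), the queries and output of the reference run all avoid $E$, except with probability $K(Q+1)e^{-d/8}$. When they do, the real run is identical. Hence
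$$\mathbb E\,\hat\mu(E)\le MKe^{-d}+K(Q+1)e^{-d/8}.$$
The theorem follows from $d_{TV}(\hat\mu,\mu)\ge\mu(E)-\hat\mu(E)$. ∎

*Proof of Corollary 1.* Let $M\ge K$. We have $p(1-p)^M\le pe^{-pM}\le1/(eM)$, and the largest weight is at least $1/K$. Thus
$$\mathbb E\,\mathrm{mm}\le\frac{K-1}{eM}+\frac{e^{-M/K}}K.$$
Apply Theorem 2 with $\delta=\epsilon^2$. Conversely, the weights $p_2=\dots=p_K=1/(M+1)$ give $\mathbb E\,\mathrm{mm}'\ge(K-1)/(e(M+1))$. For $M\le K/\epsilon$, the error term in Theorem 1 is $o(\epsilon)$. The case $M<K$ is also covered, since a sampler can discard data. ∎

## D Hidden Expanders

This section proves Theorem 3. Put $N=\lceil e^{d/10^4}\rceil$. We call a quantity *negligible* if it is at most $\operatorname{poly}(K,M,Q)e^{-c_0d}$ for a universal $c_0>0$. Taking $c$ small makes the sum of our negligible terms at most $e^{-cd}$.

### D.1 Construction

Fix a probability vector $p$. Let $G_i$ be a random $4$-regular multigraph on $N_i=\lceil N^2p_i\rceil+N$ vertices. Its edges are $(v,\sigma_1(v))$ and $(v,\sigma_2(v))$, for independent uniform permutations $\sigma_1,\sigma_2$. Mark one fixed vertex as its root. The $K$ graphs have at most $2N^2$ vertices in total.

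Give each vertex $v$ an independent uniform position $z_v$ on the sphere of radius $8\sqrt d$. Attach the following Gaussians to $G_i$.

- Each edge $(u,v)$ carries the Gaussians $\gamma_z$ at $d+1$ equally spaced points from $z_u$ to $z_v$.
- A *stem* consists of $N(0,(2-j/d)I)$ for $0\le j\le d$, followed by $\gamma_{jz_{\rm root}/d}$ for $1\le j\le d$.

Let $\tilde f_i$ be their sum. Let $f_i$ be the same sum with each edge Gaussian $\gamma_z$ replaced by $b_z$. The components are $\mu_i\propto f_i$, and the energy oracle evaluates $f=\sum_if_i$.

Call the instance *regular* if $|\langle\hat z_u,\hat z_v\rangle|\le1/32$ for all distinct vertices and each $G_i$ has second eigenvalue at most $3.5$. By [Fri08, Theorem 1.1], the eigenvalue condition fails for $G_i$ with probability $O(1/N_i)$. Together with (1), this makes irregularity negligible. In that event, replace the target by any admissible mixture.

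On a regular instance, every edge point has $|z|\ge4\sqrt d$, so Lemma 3 applies.

**Lemma 4.** On a regular instance, $\mu_i$ is $O(d^2)$-smooth, has log-Sobolev constant $O(d^3)$, and has mean of norm $O(\sqrt d)$.

*Proof.* The stem contains $\phi$, so $F=f_i/\phi\ge1$. By Lemma 3, $F$ and $\tilde f_i/\phi$ differ by at most $1/2$, as do their first two derivatives. In particular $\tilde f_i/2\le f_i\le\tilde f_i$, which gives the bound on the mean. Write $\tilde f_i=\sum_{a=1}^n\nu_a$, where $n\le e^d$.

*Smoothness.* The ratios $F_a=\nu_a/\phi$ satisfy
$$|\nabla F_a|\le C(|x|+\sqrt d)F_a,\qquad\|\nabla^2F_a\|\le C(|x|^2+d)F_a.$$
Hence $\|\nabla^2\log F\|\le C(|x|^2+d)$, which suffices for $|x|\le100d$. For larger $|x|$, every nonconstant $F_a$ is at most $e^{-|x|^2/(16d)}$. The first two derivatives of $F$ are then $O(1)$.

*Poincaré inequality.* Fix $g$, and let $\mathcal E_a=\mathbb E_{\nu_a}|\nabla g|^2$. Let $\mathcal E_e$ be the sum of these along an edge or stem $e$, and let $\mathcal E$ be the total. Put $m_v=\mathbb E_{\gamma_{z_v}}g$, and let $\bar m$ be the average of the $m_v$.

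Consecutive Gaussians are within $1/2$ in total variation, by Pinsker's inequality. Also $\operatorname{Var}_{\nu_a}g\le2\mathcal E_a$. So (2) and Cauchy–Schwarz give
$$(\mathbb E_{\nu_a}g-m_v)^2\le Cd\,\mathcal E_e$$
whenever $a$ lies on $e$ and $v$ is an endpoint of $e$. By the eigenvalue bound,
$$\sum_v(m_v-\bar m)^2\le2\sum_{(u,v)}(m_u-m_v)^2\le Cd\,\mathcal E .$$
Each edge or stem carries $O(d)$ Gaussians, so $\sum_a\mathbb E_{\nu_a}(g-\bar m)^2\le Cd^2\mathcal E$. Thus $\tilde\nu=\tilde f_i/n$ has Poincaré constant $O(d^2)$.

*Log-Sobolev inequality.* We decompose entropy as in [KV23]. With $h(a)=\|g\|_{L_2(\nu_a)}$ and $a$ uniform,
$$\operatorname{Ent}_{\tilde\nu}g^2=\mathbb E_a\operatorname{Ent}_{\nu_a}g^2+\operatorname{Ent}h^2.$$
The first term is at most $4\mathbb E_{\tilde\nu}|\nabla g|^2$. The second is at most $C\log n\cdot\operatorname{Var}h$ [DS96, Theorem A.1], and
$$\operatorname{Var}h\le\mathbb E_a\big(h(a)-|\mathbb E_{\tilde\nu}g|\big)^2\le\operatorname{Var}_{\tilde\nu}g.$$
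So $C_{LS}(\tilde\nu)=O(d^3)$. Passing to $\mu_i$ costs a factor of $2$, by the Holley–Stroock perturbation principle. ∎

### D.2 The oracle does not reveal the weights

*Proof of Theorem 3.* Say that $x\neq0$ *sees* a vertex $v$ if $\langle\hat x,\hat z_v\rangle\ge1/4$. Let $\iota(x)$ be the least index of a graph in which $x$ sees a vertex, or $1$ if there is none. Let $\mu^\circ$ be the law obtained by drawing $i\sim p$ and then sampling from a uniformly chosen edge Gaussian of $G_i$. Regular instances have four properties.

1. *If an edge term $b_z$ has $x$ in its support, then $x$ sees an endpoint of that edge.* Indeed, $\langle\hat x,z\rangle\ge|z|/2\ge2\sqrt d$, and $z$ is a convex combination of the endpoints.
2. *A point sees at most $32$ vertices.* If it sees $k$, summing their unit vectors gives $k^2/16\le k+k^2/32$.
3. *$d_{TV}(\mu,\mu^\circ)$ is negligible.* The stems and the definition of $N_i$ contribute $O(K/N)$, and truncation contributes $O(e^{-d})$.
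4. *The law of $\iota$ under $\mu^\circ$ is negligibly far from $p$.* Write a sample as $x=z+G$. Except with negligible probability, $|G|\le2\sqrt d$ and $|\langle G,\hat z_v\rangle|\le\sqrt d/4$ for all $v$. The nearer endpoint $u$ then has $\langle x,\hat z_u\rangle\ge3\sqrt d$, so $3\sqrt d\le|x|\le10\sqrt d$ and $x$ sees $u$. Vertices of other graphs have $\langle x,\hat z_v\rangle\le\sqrt d/2$ and are not seen.

Now simulate the sampler while revealing the instance gradually. Initially only the roots are known. Draw the data from $\mu^\circ$, revealing the edges used and the positions of their endpoints.

At a query $x$, find the known vertices that $x$ sees, and stop with an arbitrary output if there are more than $32$. Reveal their incident edges and neighbors. Answer the query using these edges and the stems. Finally, classify the output by the rule $\iota$, applied to known vertices only.

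The positions of unknown vertices are independent of the simulation so far. By (1), some query or the output sees an unknown vertex with probability at most $2N^2(Q+1)e^{-d/32}$. Outside this event, on a regular instance, properties 1 and 2 show that all answers and the classification are correct.

At most $S=K+2M+128Q$ vertices become known. A data point's initial vertex, or a newly revealed permutation entry, hits a known vertex with probability at most $S/(N-S)$. So the probability of any collision is negligible. We can therefore couple the simulation with one in which every such revelation creates a new vertex at an independent position.

This last simulation uses the labels $I_1,\dots,I_M$ but not the sizes $N_i$. Let $\hat p(I_1,\dots,I_M)$ be the law of its classification given the labels. This is an estimator whose definition does not involve $p$.

Push $\hat\mu$ and $\mu$ forward by $\iota$, and average over everything except the labels. Convexity of total variation, properties 3 and 4, and the coupling give
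$$\mathbb E\,d_{TV}(\hat\mu,\mu)\ge\mathbb E\,d_{TV}(\hat p,p)-e^{-cd}.$$
Choose the $p$ on which $\hat p$ has the largest risk, and then an instance whose error is at least the average. ∎

## E Analysis of the Sampler

The main step processes a single data point.

**Proposition 1.** Let $0<\epsilon\le1/10$. Given a point $X$ and an integrable $f\ge0$, a randomized procedure computes a number $\hat Z\ge0$ and a description of a function $u:\mathbb R^d\to[0,1]$. If $\hat Z=0$, then $u=0$. Otherwise we can

- flip a coin with success probability $u(x)$, for any $x$ with $f(x)>0$;
- run a *trial*, which either fails or outputs a point, with sub-probability density $uf/(T\hat Z)$.

The deterministic number $T$ and all costs are $\operatorname{poly}(d,1/\epsilon,\log\kappa)$. Moreover:

**(i)** For every input, $\mathbb E\hat Z\le\int f$.

**(ii)** Let $\mu,\nu$ be fixed probability densities, with $\nu$ log-concave and $\beta^{-1}I\preceq\operatorname{Cov}\nu\preceq\alpha^{-1}I$. Suppose $X\sim\nu$ and $\epsilon Z\nu\le f\le Z\mu$, where $f$ and $Z$ may depend on $X$. Then $\mathbb E\int(1-u)\,d\nu\le C\epsilon$.

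*Proof of Theorem 5.* Apply Proposition 1 to each $X_m$, obtaining $\hat Z_m$ and $u_m$. In one round, choose $m$ with probability proportional to $\hat Z_m$ and run its trial. Accept the output $x$ if the coins $u_{m'}(x)$ fail for all $m'<m$. The accepted point has sub-probability density
$$\frac{Uf}{T\sum_m\hat Z_m},\qquad U=\sum_mu_m\prod_{m'<m}(1-u_{m'})=1-\prod_m(1-u_m).$$
Run $\lceil MT/\epsilon^3\rceil$ rounds and return the first accepted point. Return $X_1$ if none is accepted or all $\hat Z_m$ vanish.

By (i), $\sum_m\hat Z_m\le MZ/\epsilon$ with probability at least $1-\epsilon$. On this event, we claim the error conditional on the preprocessing is at most $1-w+\epsilon$, where $w=\int Uf/Z\le1$.

The claim is trivial if $w<\epsilon$. Otherwise each round succeeds with probability at least $\epsilon^2/(MT)$, so all rounds fail with probability at most $\epsilon$. The accepted law and $\mu$ both dominate $Uf/Z$, which proves the claim.

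Since $U\ge u_m$ for all $m$,
$$1-w\le m_0+\sum_ip_i\int(1-u_{m(i)})\,d\nu_i .$$
Each summand has expectation $O(\epsilon)$. This follows from (ii) if $p_i\ge\epsilon$, and is immediate otherwise. Take $\epsilon=c\delta/M$ and average over the preprocessing. ∎

### E.1 The procedure

**Windows.** Let $\theta=\epsilon/(200d\log(d\kappa/\epsilon))$ and $t_1=\beta d^3/\epsilon^2$. Set $t_{\ell+1}=t_\ell/(1+\theta/d)$ until the value is at most $\alpha\epsilon^2/d$. Call that value $t_{L-2}$, and put $t_{L-1}=t_L=0$. Then $L$ is polynomial and $L\theta^2=O(\epsilon)$.

Draw a Brownian motion $W$ at these times, and define
$$g_\ell(x)=\exp\big(\langle W_{t_\ell},x-X\rangle-t_\ell|x-X|^2/2\big).$$
In particular $g_{L-1}=g_L=1$.

**Parameters.** With $A=A(d,\Lambda,\zeta)$ from Lemma 6 below, set
$$q=\frac{\epsilon^2}L,\quad n=\Big\lceil\frac{4d}{q^2}\Big\rceil,\quad\Lambda=\frac{8d^2}q,\quad\zeta=\Big(\frac\epsilon{6L}\Big)^2,\quad T=\Big\lceil\frac{32ALn^2}{q^7\zeta}\Big\rceil.$$

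**Levels.** Level $0$ carries the Gaussian $\pi_0=g_1/\int g_1$. Level $\ell\ge1$ carries the finite measure $\pi_\ell=fg_\ell/\hat Z_{\ell-1}$ and a list $\mathcal D_\ell$ of at most $n^2$ directions. Initially $\hat Z_0=f(X)\int g_1$ and $\mathcal D_0=\{0\}$. The list $\mathcal D_1$ holds the pairwise differences of $n$ independent samples from $\pi_0$.

**The chain on levels $0,\dots,k$.** From $(\ell,x)$:

- With probability $1/2$, stay.
- With probability $1/8$ each, propose $(\ell\pm1,x)$.
- With probability $1/4$, propose $(\ell,x+tb)$, with $b$ uniform in $\mathcal D_\ell$ and $t$ uniform in $[-1,1]$.

Accept by the Metropolis rule for $\pi=(\pi_0,\dots,\pi_k)$, rejecting nonexistent levels.

An *excursion* starts from $\pi_0$ and runs for a uniformly random number of steps in $\{0,\dots,T-1\}$. It fails if it is at level $0$ at any positive time, and otherwise outputs its last state. Let $u_\ell(x)$ be the probability that the chain started at $(\ell,x)$ is at level $0$ at some time in $\{0,\dots,T-1\}$.

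**Calibration.** For $k=1,\dots,L-1$, run $\lceil4nT/q^4\rceil$ excursions on levels $0,\dots,k$. Let $s$ be the fraction that output a state at level $k$, and set $\hat Z_k=sT\hat Z_{k-1}$. Let $\mathcal D_{k+1}$ hold the pairwise differences of the first $n$ such points. If there are fewer than $n$, or if $f(X)=0$, stop with $\hat Z=0$ and $u=0$.

Otherwise use the chain on levels $0,\dots,L$, and return $\hat Z=\hat Z_{L-1}$ and $u=u_L$. A trial is an excursion that is kept only if it ends at level $L$. The coin is flipped by running the chain from $(L,x)$.

### E.2 Proof of Proposition 1

We need three lemmas, whose proofs are in Appendix E.3. For a finite measure $\nu$ and a vector $b$, define
$$\mathcal E_b(\nu,v)=\int_{-1}^1\!\int\big(v(x+tb)-v(x)\big)^2\min\{\nu(x),\nu(x+tb)\}\,dx\,dt .$$
This quantity is monotone and homogeneous in $\nu$.

**Lemma 5 (Excursions).** An excursion outputs $(\ell,x)$ with density $u_\ell(x)\pi_\ell(x)/T$. The functions $v_\ell=1-u_\ell$ satisfy
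$$\frac18\sum_{\ell<k}\int(v_\ell-v_{\ell+1})^2\min\{\pi_\ell,\pi_{\ell+1}\}+\frac1{16n^2}\sum_{\ell\le k}\sum_{b\in\mathcal D_\ell}\mathcal E_b(\pi_\ell,v_\ell)\le\frac1T\sum_{\ell\le k}\int\pi_\ell .$$

Call $b_1,\dots,b_d$ a *$\Lambda$-basis* for $\nu$ if the matrix $B=\operatorname{Cov}(\nu)^{-1/2}[b_1,\dots,b_d]$ has $\|B\|,\|B^{-1}\|\le\Lambda$.

**Lemma 6 (Directions).** Let $0<\zeta\le1/2$. There is $A=\operatorname{poly}(d,\Lambda,1/\zeta)\ge1$ such that every log-concave $\nu$, every $\Lambda$-basis for it, and every measurable $v:\mathbb R^d\to[0,1]$ satisfy
$$\operatorname{Var}_\nu v\le\zeta+A\sum_j\mathcal E_{b_j}(\nu,v).$$

**Lemma 7 (Windows).** In the setting of (ii), let $\nu_0=\pi_0$ and let $\nu_\ell\propto\nu g_\ell$ for $\ell\ge1$. With probability $1-O(\epsilon)$ over $X$ and $W$:

1. $\mathbb E_\mu g_\ell\le(L/\epsilon)\mathbb E_\nu g_\ell$ for all $\ell\ge1$.
2. $\mathbb E_\nu|g_\ell-g_{\ell+1}|\le\frac18\mathbb E_\nu g_{\ell+1}$ for $1\le\ell<L$.
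3. $d_{TV}(\nu_0,\nu_1)\le1/8$, $\ \nu(X)\ge\epsilon\int\nu\,d\nu_0$, and $\mu(X)\le\epsilon^{-1}\int\mu\,d\nu_0$.

Lemma 5 gives the stated law of a trial. It also shows that $sT\hat Z_{k-1}$ has conditional mean $\int u_kfg_k$. Taking $k=L-1$ proves (i).

For (ii), condition on $X,f,Z,W$ and assume the event of Lemma 7. Consecutive $\nu_\ell$ are then within $1/8$ in total variation. Let $Z_\ell=\int fg_\ell$. Since
$$\epsilon Z\,\mathbb E_\nu g_\ell\le Z_\ell\le(L/\epsilon)Z\,\mathbb E_\nu g_\ell,$$
we obtain
$$\frac{fg_\ell}{Z_\ell}\ge q\nu_\ell,\qquad\frac{8q}9\le\frac{Z_{\ell+1}}{Z_\ell}\le\frac8{7q}.\tag{4}$$

Call level $\ell\ge1$ *good* if $\int\pi_\ell\in[q^3,q^{-3}]$ and $\mathcal D_\ell$ contains a $\Lambda$-basis for $\nu_\ell$. By (4), a good level has $\pi_\ell\ge q^4\nu_\ell$.

**Step 1: if levels $1,\dots,k$ are good, then $\mathbb E_{\nu_k}v_k\le\epsilon$.** The right side in Lemma 5 is at most $2L/(q^3T)$. By the choice of $T$,
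$$\int(v_\ell-v_{\ell+1})^2\min\{\nu_\ell,\nu_{\ell+1}\}\le\zeta,\qquad A\sum_{b\in\mathcal D_\ell}\mathcal E_b(\nu_\ell,v_\ell)\le\zeta .$$
Lemma 6 gives $\operatorname{Var}_{\nu_\ell}v_\ell\le2\zeta$ for $\ell\ge1$, and $v_0=0$. By (2), the means $\mathbb E_{\nu_\ell}v_\ell$ change by at most $6\sqrt\zeta=\epsilon/L$ per level. They start at zero, which proves the claim.

**Step 2: finding a basis.** Suppose $n$ points are i.i.d. from a law that dominates $(q/2)\sigma$, where $\sigma\le2\nu_\ell$ is a probability density. We show that their differences contain a $\Lambda$-basis for $\nu_\ell$, except with probability $2q$.

Regard each point as drawn from $\sigma$ with probability $q/2$. The expected wait for $2d$ such points $x_1,\dots,x_{2d}$ is $4d/q$. By Markov's inequality, they occur among the $n$ points except with probability $q$.

Put $b_j=x_{2j-1}-x_{2j}$, and use coordinates in which $\nu_\ell$ is isotropic. Then $\mathbb E\|B\|_F^2\le4d^2$. The marginals of $\sigma$ have density at most $2$, so $b_j$ is within distance $r$ of the span of the other columns with probability at most $4r$. The row norms of $B^{-1}$ are the reciprocals of these distances. Therefore
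$$\mathbb P\big(\max\{\|B\|,\|B^{-1}\|\}>\Lambda\big)\le4d^2/\Lambda^2+4d^{3/2}/\Lambda\le q.$$

**Step 3: induction over levels.** Parts 1 and 3 of Lemma 7 give
$$\int\pi_1=\frac{\int f\,d\nu_0}{f(X)}\in[q\epsilon,(q\epsilon)^{-1}].$$
Apply Step 2 with $\sigma\propto\min\{\nu_0,\nu_1\}$. It follows that level $1$ is good except with probability $2q$.

Suppose levels $1,\dots,k$ are good. By Step 1, an excursion ends at level $k$ with probability at least $q^4/(2T)$. The number of such excursions has mean at least $2n$. By Chebyshev's inequality, it is between $1/2$ and $3/2$ times its mean, except with probability $q$.

In that case the procedure does not stop. Also $qZ_k/2\le\int u_kfg_k\le Z_k$, so $qZ_k/4\le\hat Z_k\le3Z_k/2$. With (4), this gives
$$\int\pi_{k+1}=Z_{k+1}/\hat Z_k\in[q^3,q^{-3}].$$
This interval is the same at every level, so calibration errors do not accumulate.

Given which excursions end at level $k$, their endpoints are i.i.d. with density
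$$\frac{u_kfg_k}{\int u_kfg_k}\ge q\,u_k\min\{\nu_k,\nu_{k+1}\}.$$
The measure $u_k\min\{\nu_k,\nu_{k+1}\}$ has mass at least $7/8-\epsilon\ge1/2$, so Step 2 applies. Thus level $k+1$ is good except with probability $3q$.

All levels are good except with probability $3qL=3\epsilon^2$. Step 1 with $k=L$ now proves (ii). ∎

### E.3 Proofs of the lemmas

*Proof of Lemma 5.* Reversing a successful excursion of length $j$ gives a path that first reaches level $0$ at time $j$. Reversibility and summation over $j<T$ give the output density.

Let $P$ be the transition operator on $L_2(\pi)$, and let $\bar P$ be its compression to functions vanishing on level $0$. The chain is lazy, so $0\preceq\bar P\preceq I$. Since $v=\bar P^{T-1}\mathbf 1_{\{\ell\ge1\}}$,
$$\langle v,(I-P)v\rangle_\pi=\langle v,(I-\bar P)v\rangle_\pi\le\max_{0\le\lambda\le1}\lambda^{2T-2}(1-\lambda)\sum_\ell\int\pi_\ell .$$
The maximum is at most $1/T$. Expanding the Metropolis Dirichlet form on the left gives the stated inequality. ∎

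*Proof of Lemma 6.* By affine invariance, take $\nu$ isotropic. Let $\rho=\zeta/(54d)$ and $h=\rho/(\Lambda\sqrt d)$. Draw $\tilde X\sim\tilde\nu$ as in Lemma 1. Independently draw $S$ with i.i.d. coordinates of density
$$\lambda(s)=h^{-1}\cos^2\big(\pi s/(2h)\big),\qquad|s|\le h.$$
Put $Y=\tilde X+BS$. Since $|BS|\le\rho$, Lemma 1 gives $\nu\ge(1-\zeta)\mathcal L(Y)$. Hence $\operatorname{Var}_\nu v\le\zeta+\operatorname{Var}v(Y)$.

Let $\bar v(x)$ and $V(x)$ be the mean and variance of $v(x+BS)$. Differentiating the density gives
$$\langle b_j,\nabla\bar v(x)\rangle=-\mathbb E\big[v(x+BS)\,\lambda'(S_j)/\lambda(S_j)\big].$$
The variables $\lambda'(S_j)/\lambda(S_j)$ are independent and centered, with variance $\pi^2/h^2$. By Bessel's inequality, $|B^\top\nabla\bar v|^2\le\pi^2V/h^2$. The Poincaré inequality for $\tilde\nu$ then yields
$$\operatorname{Var}v(Y)=\mathbb EV(\tilde X)+\operatorname{Var}\bar v(\tilde X)\le(1+Cd\Lambda^2/h^2)\,\mathbb EV(\tilde X).$$

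Resample $S_j$ as $S'_j$, and let $t_j=S'_j-S_j\in[-1,1]$. By the Efron–Stein inequality,
$$\mathbb EV(\tilde X)\le\tfrac12\sum_j\mathbb E\big(v(Y+t_jb_j)-v(Y)\big)^2.$$
The density of $(Y,t_j)$ at $(y,t)$ is $\mathbb E[\tilde\nu(y-BS)\lambda(S_j+t)]$. Whenever the integrand is nonzero, both $y$ and $y+tb_j$ are within $\rho$ of $y-BS$. By Lemma 1, this density is at most $(2/h)\min\{\nu(y),\nu(y+tb_j)\}$. So we may take $A=(1+Cd\Lambda^2/h^2)/h$. ∎

*Proof of Lemma 7.* Let $y_t=tX+W_t$. Up to a factor independent of $x$, $g_\ell(x)$ is the likelihood of the observation $y_{t_\ell}$. So $\nu_\ell$ is the posterior law of $X$ given $y_{t_\ell}$.

*Part 1.* The ratio $\mathbb E_\mu g_\ell/\mathbb E_\nu g_\ell$ is the likelihood ratio of $y_{t_\ell}$ under the priors $\mu$ and $\nu$. It has mean $1$. Apply Markov's inequality and a union bound.

*Part 2.* Write $t=t_{\ell+1}$, and draw a fresh point $X'$ from the posterior $\nu_{\ell+1}$. Then
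$$R:=\frac{g_\ell(X')}{g_{\ell+1}(X')}=e^{\sqrt a\,G-a/2},\qquad a=(t_\ell-t)|X-X'|^2,$$
where $G$ is a standard normal independent of $a$. We must show $\mathbb E[\,|R-1|\mid X,W]\le1/8$. Direct calculation gives
$$\mathbb E[(R-1)^4\mid a]=e^{6a}-4e^{3a}+6e^a-3\le18a^2e^{6a}.$$

If $t>0$, both $X-y_t/t$ and $X'-y_t/t$ have law $N(0,I/t)$. Thus $a\le2\theta(\chi+\chi')/d$ for two $\chi^2_d$ variables $\chi,\chi'$. By Cauchy–Schwarz, $\mathbb Ee^{a/(16\theta)}\le\sqrt2$. Since $\theta\le1/200$, it follows that $\mathbb E(R-1)^4\le C\theta^2$. By Jensen's and Markov's inequalities, these steps fail with total probability $O(L\theta^2)=O(\epsilon)$.

For the step from $t_{L-2}$ to zero, use $\mathbb E|R-1|\le\mathbb E\sqrt a\le\sqrt{2dt_{L-2}/\alpha}\le\sqrt2\epsilon$. The last step is trivial.

*Part 3.* Write $Y=y_{t_1}/t_1=X+G$ with $G\sim N(0,I/t_1)$, so that $\nu_0=N(Y,I/t_1)$. Then $\mathbb E\,d_{TV}(\nu_0,\nu_1)$ equals the distance between the law of $(G,Y)$ and the product of its marginals. Let $G'$ be an independent copy of $G$. By convexity and Lemma 1, this distance is at most
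$$54d\sqrt\beta\;\mathbb E|G-G'|=O(\epsilon).$$
Markov's inequality gives the first claim.

Given $Y$, the point $X$ has law $\nu_1\propto\nu\nu_0$, so the second claim fails with probability at most $\epsilon$. The set on which the third claim fails has $\nu_0$-measure at most $\epsilon$. Its expected $\nu_1$-measure is therefore $O(\epsilon)$. ∎

## F Sampling with the Score Alone

*Proof of Theorem 4(a).* Let $w=D/(4K)$, which is large when $c$ is small. Put $z_i=4iw$, $n=2\lceil w^{4/3}\rceil$ and $h=w/n$. Given signs $\omega_{ij}$ for $i\le K$ and $j\le n$, define
$$\psi(x)=\int_{\max\{|x-z_i|,w\}}^{2w}\omega_{i,\lceil(s-w)/h\rceil}\,\frac h{2\pi}\sin^2(\pi s/h)\,ds\qquad\text{for }|x-z_i|\le2w,$$
and $\psi=0$ elsewhere. Then $\psi\in C^2$ and $|\psi''|\le1/2$. Within distance $w$ of $z_i$, $\psi$ equals the constant
$$\theta_i=a\sum_j\omega_{ij},\qquad a=\frac{h^2}{4\pi}\asymp w^{-2/3}.$$

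Let $\mu\propto\sum_i\gamma_{z_i}e^\psi$. This mixture satisfies Assumption 1, and its components have modes $z_i$. A score query reveals at most one sign, because it depends on $\psi$ only through $\psi'$. By strong log-concavity, $\mu$ is within $Ce^{-w^2/4}$ in total variation of $\bar\mu=\sum_ip_i^\theta\gamma_{z_i}$, where $p_i^\theta\propto e^{\theta_i}$.

Let $\eta_0=\min\{1/2,\sqrt{K/(10M)}\}$. For small $c$ we have $\eta_0\ge2a$. So there is an even $k\le n/8$ with $\eta:=ak\in[\eta_0/2,\eta_0]$. Draw $\theta$ as in Lemma 2, and then draw each row of $\omega$ uniformly subject to having sum $\theta_i/a$. Compare the sampler with a reference run in which every row is uniform with sum zero.

Since $Q\le n/4$, each newly revealed sign in the reference run is positive with conditional probability in $[1/3,2/3]$. In the real run, this probability differs by at most $2k/(3n)$. Each query therefore contributes at most $2(k/n)^2$ to the KL divergence. For fixed data and $\theta$, Pinsker's inequality bounds the distance between the output laws, averaged over the signs, by
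$$\sqrt Q\,\frac kn=\eta\,\frac{\sqrt Q}{an}\le\frac\eta{32}.$$

Replace the data by samples from $\bar\mu$, at a cost of $CMe^{-w^2/4}$. The data is now independent of $\omega$ given $\theta$, and can be generated from $M$ labels drawn from $p^\theta$. Rounding the reference output to the nearest $z_i$ thus defines an estimator of $p^\theta$. By convexity and Lemma 2,
$$\mathbb E\,d_{TV}(\hat\mu,\mu)\ge\eta/8-\eta/32-CMe^{-w^2/4}\ge\eta/16 .\qquad∎$$

*Proof of Theorem 4(b).* We build an approximate energy oracle and apply Theorem 5. Assume $\delta\le1/2$. Let $z_i$ be the mode of $\mu_i$, and put $\rho=\sqrt{dM/(\alpha\delta)}$.

Since $\mathbb E_{\mu_i}|x-z_i|^2\le d/\alpha$, every data point is within $\rho$ of its mode, except with probability $\delta$. Condition on this event and on the labels. A point with label $i$ then has law $\nu_i$, the normalized restriction of $\mu_i$ to $B(z_i,\rho)$. Its covariance is at most $\alpha^{-1}I$ by Brascamp–Lieb. Its marginals have density at most $2\sqrt\beta$, so its covariance is at least $(48\beta)^{-1}I$.

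Every mixture under Assumption 1 satisfies $-\nabla^2\log\mu\preceq\beta I$ and $|\nabla\log\mu(x)|\le\beta\max_i|x-z_i|$ [KV23, Appendix B]. Hence, along a segment of length $r$ parametrized by arc length $t$, the function $\beta t+\partial_t\log\mu$ is nondecreasing. Let $V$ be its total increment. Integrating it gives the difference of $\log\mu$ between the endpoints. We use two quadrature rules.

- A Riemann sum with $N$ points has error at most $rV/N$.
- Following [Nov92], bisect every interval whose length times increment exceeds $rV/N^2$. At depth $j$, at most $\min\{2^j,N^22^{-j}\}$ intervals are split, so there are $O(N)$ leaves. One uniform query per leaf gives an unbiased estimate with variance $O((rV)^2/N^3)$.

Between data points, $rV\le C\beta(D+\rho)^2$. Use the second rule with $N=\lceil C(\beta(D+\rho)^2)^{2/3}M^{1/3}/\delta\rceil$. By Chebyshev's inequality, this estimates every $\log(\mu(X_m)/\mu(X_1))$ within $\delta$, except with probability $\delta$. In the analysis, replace failed estimates by the true values, at a cost of $\delta$.

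For $x$ within $2\rho$ of the data, use the first rule from the nearest data point, to accuracy $\delta$. This takes $O(\beta\rho(D+\rho)/\delta)$ queries. Let $f(x)$ be the resulting estimate of $\mu(x)/\mu(X_1)$, and set $f=0$ elsewhere. With $Z=e^{2\delta}/\mu(X_1)$,
$$Z\sum_{i\in\{I_1,\dots,I_M\}}e^{-4\delta}(1-\delta)\,p_i\nu_i\le f\le Z\mu .$$
Theorem 5 applies with $m_0\le\mathrm{mm}+5\delta$. The total number of score queries is $\operatorname{poly}(d,\kappa,M,1/\delta)(1+\beta D^2)^{2/3}$. Rescaling $\delta$ completes the proof. ∎
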